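# Principal Subspaces from Few Measurements per Sample via Learnable Sensing Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples are needed to estimate a $k$-dimensional principal subspace in $\mathbb R^d$ when each sample is seen only through $m$ adaptively chosen linear measurements? For noisy data, sharp rates were known for $k=1$, $m=2$. We answer the question for Gaussian data with comparable leading eigenvalues, for every eigengap and all $m,k\lesssim d/\log d$. Compression multiplies the classical sample size by $\frac dm(1+\frac km)$. Our bounds always agree up to one logarithmic factor, and they agree up to constants in three broad regimes. In particular, one measurement per sample suffices for any rank. The algorithm learns the mean of its sensing distribution by policy gradient. The lower bounds follow the determinant of the posterior Fisher information and show that two logarithmic costs are unavoidable.

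## 1 Introduction

Principal component analysis (PCA) is often needed where a sample cannot be read in full. An antenna array with few receivers, for example, records only a few linear combinations of each snapshot. The observations are
$$y_t=A_t^\top x_t,\qquad x_t\overset{\text{iid}}{\sim}\mathcal N(0,\Sigma),\qquad A_t\in\mathbb R^{d\times m},\tag{1}$$
where $A_t$ may depend on earlier observations. The goal is to estimate the span of the top $k$ eigenvectors of $\Sigma$.

Random sensing matrices are nearly orthogonal to this span, and they inflate the sample size by about $d^2/m^2$ (Azizyan et al., 2018). Adaptive schemes do better by measuring the whole current estimate together with some directions outside it (Ongie et al., 2017; Saad-Falcon et al., 2025). This takes $m>k$ measurements, and the noisy analysis covers $k=1$, $m=2$. To our knowledge, the optimal dependence on $k$ and $m$ has remained open. The case $m\le k$ is the least clear, because one sample then cannot even be read on the current estimate.

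We use an idea from zero-order optimization. Parfenov et al. (2026) draw a direction from a Gaussian with a learnable mean, take its squared projection onto an unknown vector as a reward, and improve the mean by policy gradient. In model (1), a squared measurement is a reward of this kind. One probe can therefore both use the current estimate and explore around it.

The contributions are the following.

- We give a streaming algorithm for all $m\ge1$ that converges globally for a general covariance with an eigengap (Theorem 2).
- We prove lower bounds against all adaptive procedures (Theorem 3). They identify the price of compression as
$$\rho=\frac dm\Big(1+\frac km\Big).$$
- We show that a $\log d$ start-up cost at small gaps and a $\log(1/\varepsilon)$ cost under strong compression are both necessary.

## 2 Related Work

### 2.1 PCA with full or non-adaptive observations

The minimax rate with full observations is known (Cai et al., 2013; Vu and Lei, 2013), and Oja's streaming algorithm nearly attains it (Jain et al., 2016; Allen-Zhu and Li, 2017). We borrow the tangent potential from this literature, and oversampling from Halko et al. (2011) and Hardt and Price (2014).

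Azizyan et al. (2018) study uniformly random projections. Chen et al. (2015) and Cai and Zhang (2015) recover covariances from random quadratic measurements. Gonen et al. (2016) bound the excess reconstruction error when only some coordinates are observed.

### 2.2 PCA with adaptive sensing

Our rank-one subspace update has the form of GROUSE (Balzano et al., 2010). Ongie et al. (2017) combine GROUSE with adaptive sensing and analyse it on noiseless data. The closest work is Saad-Falcon et al. (2025), who obtain error of order $\lambda_1\lambda_2d^2/((\lambda_1-\lambda_2)^2n)$ for $k=1$, $m=2$. We claim no novelty for that rate or for its optimality in that case.

Single quadratic queries also appear in bandit PCA and bandit phase retrieval (Kotłowski and Neu, 2019; Lattimore and Hao, 2021; Huang et al., 2021; Blanchard et al., 2026). There the aim is to collect reward, and the observation model is different. Simchowitz et al. (2018) use a determinant potential to prove lower bounds for exact matrix–vector queries.

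Our setting adds two difficulties. The noise in a squared measurement depends on the probe, so the amount of exploration must be calibrated. A procedure can also concentrate its measurements on a few directions, so the trace of the Fisher information does not by itself give our logarithmic lower bounds.

## 3 Algorithm and Theoretical Analysis

### 3.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve only absolute constants.

**Assumption 1.** For known $\Delta>0$ and $L$, the eigenvalues of $\Sigma$ satisfy $\lambda_1\le L$, $\lambda_k\ge1+\Delta$ and $\lambda_{k+1}\le1$.

**Assumption 2.** We have $d\ge2$ and $d\ge C_0(m+k)\log d$ for a sufficiently large absolute constant $C_0$.

The bound $\lambda_{k+1}\le1$ only fixes the scale. Let $U\in\mathbb R^{d\times k}$ hold the top eigenvectors, and let $P_\star=UU^\top$. The loss of a rank-$k$ orthogonal projector $\hat P$ is
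$$\ell(\hat P)=\frac1{2k}\|\hat P-P_\star\|_F^2,$$
the average squared sine of the principal angles. Let $N(\varepsilon)$ be the least number of samples with which some procedure achieves $\ell\le\varepsilon$ with probability at least $3/4$, for every $\Sigma$ satisfying Assumption 1. Put
$$\tau=d+kL,\qquad V=\rho L\tau,\qquad \nu=\frac{1+\Delta}{\Delta^2}.$$

### 3.2 Motivation

Take $\Sigma=I+\Delta uu^\top$ and one unit probe at angle $\theta$ to $u$. The Fisher information about $\theta$ is
$$\frac{2\Delta^2\cos^2\theta\,\sin^2\theta}{(1+\Delta\cos^2\theta)^2}.$$
It vanishes at perfect alignment and peaks at $\cos^2\theta=1/(2+\Delta)$. This suggests aligning the mean of the probe with the signal, while scaling it so that the mean and the exploration noise contribute comparable variance to the measurement.

For $k>1$ there is a second obstacle. A random $k$-dimensional subspace almost misses one direction of $U$. We therefore start with $2k+1$ dimensions and discard the extra ones gradually.

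### 3.3 The Algorithm

The policy is a subspace $\mathcal W$ with orthogonal projector $P$. All vectors $g,g_i\sim\mathcal N(0,I-P)$ and $h,h_i\sim\mathcal N(0,P)$ below are drawn independently.

**Probe$(\mathcal W)$** returns a pair $a\perp\mathcal W$, $b\in\mathcal W$.

- *If $m=1$.* On five fresh samples measure $y_i=\langle g_i,x_i\rangle$, and set $\beta^2=(d+\sum_iy_i^2)/(kL)$. On a sixth sample measure $y=\langle\beta h+g,x\rangle$. Return $a=y^2g/(2\beta)$ and $b=h$.
- *If $m\ge2$.* Let $q=\lfloor m/2\rfloor$. From one fresh sample return
$$a=\frac1q\sum_{i\le q}\langle g_i,x\rangle g_i,\qquad b=\frac1q\sum_{i\le q}\langle h_i,x\rangle h_i.$$

For $m=1$ the probe has law $\mathcal N(\beta h,I-P)$ given $\beta$ and $h$. The vector $y^2g$ is the REINFORCE estimate (Williams, 1992) of the reward gradient with respect to the mean, in the directions orthogonal to $\mathcal W$.

**Algorithm 1.** Set $\gamma_0=c_0\Delta/V$, $J=\lceil\log_2d\rceil$ and $J'=\lceil\log_2(C_1/\varepsilon)\rceil$, where $c_0$ and $C_1$ are absolute constants. Start from $\mathcal W=\mathbb R^d$. For stages $j=0,\dots,J+J'$:

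1. If $j\le J$, put $p=k+1+\lceil k2^{-j}\rceil$ and $\gamma=\gamma_0$. Otherwise put $p=k$ and $\gamma=\gamma_0\min\{1,2^{J-j}\tau/d\}$.
2. Replace $\mathcal W$ by a uniformly random $p$-dimensional subspace of $\mathcal W$.
3. Repeat $\lceil3/(\gamma\Delta)\rceil$ times: draw $(a,b)=\text{Probe}(\mathcal W)$ and set $\mathcal W\leftarrow(I+\gamma ab^\top)\mathcal W$.

Output the projector onto $\mathcal W$.

The update preserves dimension because $a\perp b$. The algorithm stores $O(d(k+m))$ numbers.

### 3.4 The dynamics of subspace alignment

When $U^\top PU$ is invertible, define
$$X=PU(U^\top PU)^{-1},\qquad \Phi=\|X\|_F^2-k.$$
Among matrices with columns in $\mathcal W$ and $U^\top X=I$, this $X$ has the smallest Frobenius norm. The potential $\Phi$ is the sum of the squared tangents of the principal angles. Hence $\ell(P)\le\Phi/k$ when $\dim\mathcal W=k$.

**Lemma 1.** Let $\dim\mathcal W\le3k$, $(a,b)=\text{Probe}(\mathcal W)$ and $z=X^\top b$. Put
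$$\sigma^2=\frac\tau m+L,\qquad M=\Big(\frac{kL}m+1\Big)(k+\Phi)+kL,\qquad \tau_\Phi=d+L\min\{k,\Phi\}.$$
Then $\mathbb E\,ab^\top=(I-P)\Sigma P$. For fixed matrices $B$ of compatible size,
$$\mathbb E\|a\|^2\|z\|^2\lesssim\frac dm\tau_\Phi M,\qquad
\mathbb E\|B^\top a\|^2\|z\|^2\lesssim\sigma^2M\|B\|_F^2,\qquad
\operatorname{Var}(a^\top Bz)\lesssim\sigma^2M\|B\|^2.$$

These bounds give contraction even at the potential $\Phi\asymp d$ of a random start.

**Theorem 1.** Fix $K\ge1$ and let $c_0$ be small enough in terms of $K$. Suppose $\dim\mathcal W\le3k$, $\Phi\le Kd$ and $\gamma\le\gamma_0$. Let $\Phi'$ be the potential after one update. There is an event $\mathcal R$ such that
$$\mathbb E[\Phi'\mathbf 1_{\mathcal R}]\le(1-\gamma\Delta)\Phi+\gamma\Delta f,\qquad f=\frac k{10}\cdot\frac{\gamma}{\gamma_0}\cdot\frac d\tau,$$
and
$$\Pr(\mathcal R^c)\lesssim\frac{\gamma^2V}{d}\big((k+m)\min\{1,\Phi\}+\Phi\big).$$

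Each step that discards dimensions after the first costs only a constant factor.

**Lemma 2.** Restrict a subspace of dimension $k+s$ with $\Phi<\infty$ to a uniformly random subspace of dimension $k+s'$. If $s'\ge2$, then
$$\mathbb E[k+\Phi']=\frac{s-1}{s'-1}(k+\Phi).$$
If $(s,s')=(2,0)$, there is an event $\mathcal E$ of probability at least $0.99$ with $\mathbb E[\Phi'\mathbf 1_{\mathcal E}]\lesssim k+\Phi$.

### 3.5 Convergence Guarantees

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$. For suitable $c_0$ and $C_1$, Algorithm 1 achieves $\ell\le\varepsilon$ with probability at least $3/4$ using
$$n\lesssim\frac{\rho L}{\Delta^2}\Big(\frac d\varepsilon+(d+kL)\log\frac d\varepsilon\Big)$$
samples.

## 4 Lower Bounds for Adaptive Sensing

In this section $L=2(1+\Delta)$, Assumption 2 holds, and $\varepsilon$ is below a small absolute constant.

**Theorem 3.**

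- (a) $N(\varepsilon)\gtrsim\rho\,(\nu d/\varepsilon+k)$.
- (b) If $m=1$ or $m\le k/4$, then $N(\varepsilon)\gtrsim\rho k\log(1/\varepsilon)$.
- (c) $N(\varepsilon)\gtrsim\rho\,d\,\Delta^{-2}\log\frac d{m+k}$.
- (d) A procedure whose sensing matrices do not depend on the data needs $\gtrsim d^3/(m^2\Delta^2)$ samples.

Part (d) is included for comparison. Its dependence on $d$ and $m$ is the one that Azizyan et al. (2018) found for random projections.

**Corollary 1.** We have
$$\rho\Big(\frac{\nu d}\varepsilon+k\Big)\lesssim N(\varepsilon)\lesssim\rho\Big(\frac{\nu d}\varepsilon+\nu d\log d+k\log\frac d\varepsilon\Big).$$
The two sides differ by a factor $O(\log(d/\varepsilon))$. In the following regimes the order is exact.

| Regime | Order of $N(\varepsilon)$ |
|---|---|
| $\Delta\le1$ and $m+k\le d^{0.99}$ | $\rho\,d\,\Delta^{-2}(1/\varepsilon+\log d)$ |
| $\Delta\le d/k$ and $\varepsilon\le1/\log d$ | $\rho\,\nu d/\varepsilon$ |
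| $\varepsilon\le1/d$, and $m=1$ or $m\le k/4$ | $\rho\,(\nu d/\varepsilon+k\log(1/\varepsilon))$ |

*Proof.* In Theorem 2 use $L/\Delta^2=2\nu$, $kL^2/\Delta^2\lesssim k+\nu d$ and $\log(1/\varepsilon)\le1/\varepsilon$. Then compare with Theorem 3. In the first two rows $k\le\nu d$. In the third, $\log d\le\log(1/\varepsilon)$. ∎

**Discussion.** With full observations, the leading term of the sample size is $\nu d/\varepsilon$. For $m\ge k$, adaptive sensing loses a factor of order $d/m$, which is just the reduction in the number of values read. Below $m=k$ the loss grows to $dk/m^2$.

For $k=1$, a single measurement attains the rate previously known for two. At small gaps and constant accuracy, adaptivity saves a factor of at least order $d/((m+k)\log d)$.

## 5 Conclusion

Learning the mean of the sensing distribution gives a near-optimal method for PCA from compressed samples, at any rank and down to one measurement per sample.

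One logarithmic factor remains undetermined outside the regimes of Corollary 1. We also assume Gaussian data and known spectral bounds, and we prove optimality only when the leading eigenvalues are comparable.

## Appendix A. Missing Proofs

We use two standard facts about polynomials in jointly Gaussian variables.

- **Hypercontractivity** (Janson, 1997). If $F$ and $G$ are vector-valued of degree at most four, then $\mathbb E\|F\|^2\|G\|^2\lesssim\mathbb E\|F\|^2\,\mathbb E\|G\|^2$.
- **Anti-concentration** (Carbery and Wright, 2001). If $F\ne0$ has degree two, then $\Pr(F^2\le t\,\mathbb EF^2)\lesssim t^{1/4}$.

### A.1 Proof of Lemma 1

Write $x_\perp=(I-P)x$ and $\pi=\mathbb E\|x_\perp\|^2$. Since $\Sigma\preceq(I-P_\star)+LP_\star$,
$$\pi\le\tau_\Phi\le\tau,\qquad\mathbb E\|Px\|^2\le3kL,\qquad\operatorname{tr}X^\top\Sigma X\le kL+\Phi.$$

**Case $m\ge2$.** Given $x$, the vectors $a$ and $b$ are independent with means $x_\perp$ and $Px$. This gives the formula for $\mathbb E\,ab^\top$. Their conditional covariances are at most $2\|x_\perp\|^2I/q$ and $2\|Px\|^2I/q$. Hence
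$$\mathbb E\|a\|^2\lesssim\frac dm\tau_\Phi,\qquad\mathbb E\,aa^\top\preceq C\sigma^2I,\qquad\mathbb E\|z\|^2\lesssim M.$$
Hypercontractivity now gives the first two bounds.

For the third, decompose
$$a^\top Bz=x_\perp^\top BX^\top x+(a-x_\perp)^\top Bz+x_\perp^\top BX^\top(b-Px).$$
The first term is a Gaussian quadratic form with variance at most $2L\|B\|^2\operatorname{tr}X^\top\Sigma X$. The second moments of the other two terms are at most
$$\frac2q\mathbb E\|x_\perp\|^2\|Bz\|^2\lesssim\frac\tau m\|B\|^2M,\qquad
\frac2q\mathbb E\|Px\|^2\|XB^\top x_\perp\|^2\lesssim\frac{kL}m\,L\|B\|^2(k+\Phi).$$
All three are $\lesssim\sigma^2M\|B\|^2$.

**Case $m=1$.** Given $x$ and $\beta$, only the cross term of $y^2$ contributes to $\mathbb E\,y^2gh^\top$. It equals $2\beta x_\perp(Px)^\top$, which gives the mean.

We have $\mathbb E\beta^2\lesssim\tau_\Phi/(kL)$. If $\pi>0$, anti-concentration and independence give $\Pr(\sum_{i\le5}y_i^2\le t\pi)\lesssim t^{5/4}$, so $\mathbb E\beta^{-2}\lesssim kL/\pi$. Therefore
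$$\mathbb E\frac{(\mathbb E[y^2\mid\beta])^2}{\beta^2}\lesssim(kL)^2\,\mathbb E\beta^2+\pi^2\,\mathbb E\beta^{-2}\lesssim kL\tau_\Phi.$$
Applying hypercontractivity given $\beta$, every bilinear $F(g,h)$ satisfies
$$\mathbb E\big[y^4\|F\|^2/\beta^2\big]\lesssim kL\tau_\Phi\,\mathbb E\|F\|^2.$$
Take $F=gz^\top$, $B^\top gz^\top$ and $g^\top Bz$, with the Frobenius norm for matrices. Their second moments are at most $k+\Phi$ times $d$, $\|B\|_F^2$ and $\|B\|^2$, respectively. Finally, $kL(k+\Phi)\le M$ and $\tau_\Phi\le\sigma^2$. ∎

### A.2 Proof of Theorem 1

**STEP I: an exact update.** Put
$$H=X^\top X=(U^\top PU)^{-1},\qquad u=U^\top a,\qquad\zeta=z^\top u,\qquad D=z^\top Hu.$$
If $1+\gamma\zeta\ne0$, the Sherman–Morrison formula gives
$$(I+\gamma ab^\top)X(I+\gamma uz^\top)^{-1}=X+\frac{\gamma(a-Xu)z^\top}{1+\gamma\zeta}.$$
This matrix has columns in the new subspace, and multiplying it by $U^\top$ gives $I$. By the minimum-norm property and $X^\top a=0$,
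$$\Phi'\le\Phi-\frac{2\gamma D}{1+\gamma\zeta}+\frac{\gamma^2(\|a\|^2+\|Xu\|^2)\|z\|^2}{(1+\gamma\zeta)^2}.\tag{2}$$

**STEP II: first moments.** Let $\Lambda=U^\top\Sigma U$ and write $X=U+T$. Then $U^\top T=0$, $\|T\|_F^2=\Phi$ and $H=I+T^\top T$. Using $PU=XH^{-1}$ and $U^\top\Sigma X=\Lambda$,
$$\mathbb ED=\operatorname{tr}(H\Lambda)-\operatorname{tr}(X^\top\Sigma X)=\operatorname{tr}(T^\top T\Lambda)-\operatorname{tr}(T^\top\Sigma T)\in[\Delta\Phi,L\Phi].$$
Likewise,
$$\bar\zeta:=\mathbb E\zeta=\operatorname{tr}\Lambda-\operatorname{tr}(H^{-1}X^\top\Sigma X).$$
Both traces lie in $[0,kL]$. Since $V\ge kL^2$ and $\Delta\le L$, we get $\gamma|\bar\zeta|\le c_0\le1/4$.

Define $\mathcal R=\{\gamma|\zeta-\bar\zeta|\le1/4\}$. Then
$$\Phi'\mathbf 1_{\mathcal R}\le\Phi-\frac{2\gamma D}{1+\gamma\bar\zeta}+11\gamma^2|D||\zeta-\bar\zeta|+4\gamma^2(\|a\|^2+\|Xu\|^2)\|z\|^2.\tag{3}$$
On $\mathcal R$ this follows from (2). Off $\mathcal R$, the third term dominates the second, so the right side is nonnegative.

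**STEP III: second moments.** Let $B_0=(I-P)U$. Then $u=B_0^\top a$ and $B_0^\top B_0=I-H^{-1}$. Since $I\preceq H\preceq(1+\Phi)I$,
$$\|B_0\|^2\le\frac\Phi{1+\Phi},\qquad\|B_0H\|^2\le\Phi(1+\Phi),\qquad\|B_0X^\top\|_F^2=\Phi.$$
Lemma 1 gives
$$\operatorname{Var}\zeta\lesssim\frac{\sigma^2M\Phi}{1+\Phi},\qquad\operatorname{Var}D\lesssim\sigma^2M\Phi(1+\Phi),\qquad\mathbb E\|Xu\|^2\|z\|^2\lesssim\sigma^2M\Phi.$$
By Cauchy–Schwarz,
$$\mathbb E|D||\zeta-\bar\zeta|\le\big(\mathbb ED+\sqrt{\operatorname{Var}D}\big)\sqrt{\operatorname{Var}\zeta}\lesssim(L^2+\sigma^2M)\Phi.$$

From $L\ge1$ and $kL,m\le\tau$ we obtain $\sigma^2(kL/m+1)\le3V/d$ and $\sigma^2kL\le V(k+m)/d$. Thus
$$\sigma^2M\lesssim V(k+m+\Phi)/d.\tag{4}$$
Also $M\le2L(1+k/m)(k+\Phi)$ and $\tau_\Phi(k+\Phi)\le dk+2\tau\Phi$. Therefore
$$\mathbb E\|a\|^2\|z\|^2\lesssim V(\Phi+kd/\tau).$$

Taking expectations in (3) and using $\Phi\le Kd$,
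$$\mathbb E[\Phi'\mathbf 1_{\mathcal R}]\le\Phi-\tfrac85\gamma\Delta\Phi+C\gamma^2V(K\Phi+kd/\tau).$$
Since $\gamma V=c_0\Delta\gamma/\gamma_0$, the first claim follows for small $c_0$. The second follows from Chebyshev's inequality, the bound on $\operatorname{Var}\zeta$, and (4). ∎

### A.3 Proof of Lemma 2

The matrix $O=XH^{-1/2}$ has orthonormal columns in $\mathcal W$, and $PU=OH^{-1/2}$. If $P'$ is the new projector, then
$$k+\Phi'=\operatorname{tr}(HR),\qquad R=(O^\top P'O)^{-1}.$$
The law of $R$ is invariant under orthogonal conjugation. Hence
$$\mathbb E[k+\Phi'\mid\operatorname{tr}R]=(k+\Phi)\operatorname{tr}R/k.$$

By rotation invariance we may fix $P'$ and obtain $O$ by orthonormalizing a standard Gaussian matrix. Split that matrix into $G_1$ with $k+s'$ rows and $G_2$ with $s-s'$ rows. Then $\operatorname{tr}R$ has the law of
$$k+\operatorname{tr}\big[G_2(G_1^\top G_1)^{-1}G_2^\top\big].$$
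For $s'\ge2$, use the inverse Wishart mean $\mathbb E(G_1^\top G_1)^{-1}=I/(s'-1)$.

For $(s,s')=(2,0)$, each of the two diagonal entries is distributed as a ratio $\chi^2_k/\chi^2_1$ of independent variables. So $\mathcal E=\{\operatorname{tr}R\le Ck\}$ has probability at least $0.99$. ∎

### A.4 Proof of Theorem 2

Declare failure when $\Phi$ exceeds $Kd$, when an update falls outside its event $\mathcal R$, or when the restriction to dimension $k$ falls outside $\mathcal E$. Let $\tilde\Phi$ equal $\Phi$ before failure and zero from then on. As an exception, a first value above $Kd$ is recorded before $\tilde\Phi$ is set to zero.

By Theorem 1, every update satisfies
$$\mathbb E[\tilde\Phi'\mid\text{past}]\le(1-\gamma\Delta)\tilde\Phi+\gamma\Delta f.\tag{5}$$
Here $f\le k/10$ for $j\le J$, and $f\le k2^{J-j}/10$ afterwards. The updates of one stage therefore take a mean $e$ to at most $e/20+f$.

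By Lemma 2, the first restriction gives mean at most $d$. Each later restriction with $j\le J$ takes a mean $e$ to at most $k+2e$. The restriction to dimension $k$ takes it to $O(k+e)$. By induction, throughout stage $j$,
$$\mathbb E\tilde\Phi\le e_j:=\begin{cases}d2^{-j}+2k,&j\le J,\\ Ck2^{J-j},&j>J.\end{cases}$$
Assumption 2 gives $\sum_je_j\lesssim d$, and we also have $\sum_j\min\{1,e_j\}\lesssim\log d$. These constants do not depend on $K$, $c_0$ or $C_1$.

A stage has at most $4/(\gamma\Delta)$ updates. By (5), adding to $\tilde\Phi$ the amount $\gamma\Delta f$ for each remaining update gives a nonnegative supermartingale. Its maximal inequality shows that $Kd$ is exceeded in stage $j$ with probability $\lesssim e_j/(Kd)$. Fix $K$ so that these probabilities sum to at most $1/20$.

By Theorem 1 and Assumption 2, the probability of failure through some event $\mathcal R^c$ is
$$\lesssim\frac{c_0}d\sum_j\big((k+m)\min\{1,e_j\}+e_j\big)\lesssim c_0.$$
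Choose $c_0$ so that this is at most $1/20$.

At the end, $\mathbb E\tilde\Phi\lesssim k\varepsilon/C_1$. For large $C_1$, Markov's inequality gives $\Pr(\tilde\Phi>k\varepsilon)\le1/20$. Together with $\Pr(\mathcal E^c)\le0.01$, the total is below $1/4$.

Each update uses at most six samples, so
$$n\lesssim\frac V{\Delta^2}\Big(J+J'+\frac{2^{J'}d}\tau\Big).$$
This is the stated bound. ∎

### A.5 Proof of Theorem 3

**Proof sketch.** We put a Gaussian prior on a factor of $\Sigma$. Its score is a $(d-k)\times k$ matrix, so it has one second-moment matrix on the rows and another on the columns. The trace gives (a). A Hardy-type inequality limits the growth of the row determinant and gives (b). The column determinant gives (c).

**STEP I: prior and scores.** Fix a successful procedure that uses $n$ samples. We may assume that each $A_t$ has $m$ orthonormal columns. Let $\mathcal H_t$ be the history after $t$ samples, including all internal randomness. Take
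$$\Sigma=I+\Delta YY^\top,\qquad Y=\begin{pmatrix}\sqrt\alpha\,I_k\\ \Theta\end{pmatrix},\qquad\Theta_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,\omega).$$

We use two kinds of parameters:

- $\alpha=1$ and $\omega=r/d$ with $r\le1/25$;
- $0\le\alpha\le((m+k)/d)^{2/3}$ and $\omega=3/(2d)$.

In both cases, the standard Gaussian singular value bounds and Assumption 2 give $I\preceq Y^\top Y\preceq2I$ with probability at least $0.99$. On this event Assumption 1 holds. Call it a *success* when this event occurs and $\ell\le\varepsilon$. Success has probability at least $2/3$.

In one round, let $B$ be the last $d-k$ rows of the sensing matrix $A$. Put $Z=Y^\top A$ and $\Gamma=I+\Delta Z^\top Z$. The observation is $y=\Gamma^{1/2}g$ with $g\sim\mathcal N(0,I_m)$. Its score with respect to $\Theta$ is
$$s=\Delta B\,\Gamma^{-1/2}(gg^\top-I)\Gamma^{-1/2}Z^\top.$$
For $Q\succeq0$,
$$\mathbb E(gg^\top-I)Q(gg^\top-I)=(\operatorname{tr}Q)I+Q\preceq2(\operatorname{tr}Q)I.$$
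So, given $\Theta$ and the past, $s$ has mean zero and
$$\mathbb E\,ss^\top\preceq2\Delta\operatorname{tr}(I-\Gamma^{-1})\,B\Gamma^{-1}B^\top,\qquad\mathbb E\,s^\top s\preceq2m\Delta^2ZZ^\top.\tag{6}$$

All posteriors below are smooth, with Gaussian tails and polynomially bounded scores. This justifies each integration by parts.

Let $S_t=\nabla_\Theta\log p(\Theta\mid\mathcal H_t)$ and $F_t=\mathbb E[S_tS_t^\top\mid\mathcal H_t]\succ0$. Then $F_0=(k/\omega)I$ and
$$\mathbb E[F_{t+1}\mid\mathcal H_t]=F_t+\mathbb E[ss^\top\mid\mathcal H_t].$$

The inequality of Stam (1959) says that a density on $\mathbb R^D$ whose Fisher information has trace $\mathcal J$ has entropy at least $\frac D2\log(2\pi eD/\mathcal J)$. Apply it to $F_n^{1/2}\Theta$ given $\mathcal H_n$. As in Efroimovich (1979), this bounds the mutual information $\mathcal I=I(\Theta;\mathcal H_n)$:
$$\mathcal I\le\frac k2\,\mathbb E\log\frac{\det F_n}{\det F_0}\le\frac\omega2\sum_{t\le n}\mathbb E\|s_t\|_F^2.\tag{7}$$

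**STEP II: what success requires.** Take $\alpha=1$ and $r\ge400\varepsilon$. Let $P_\Theta$ project onto the range of $Y$. The identity
$$\Theta-\Theta'=(-\Theta'\ \ I)\,(P_\Theta-P_{\Theta'})\begin{pmatrix}I\\ \Theta\end{pmatrix}$$
shows that, for a fixed output, the successful values of $\Theta$ form a set of squared Frobenius diameter at most $32k\varepsilon$.

An isotropic Gaussian of variance $\omega$ in dimension $D\ge kd/4$ gives such a set probability at most
$$\Big(\frac{32ek\varepsilon}{\omega D}\Big)^{D/2}\le\Big(\frac{400\varepsilon}r\Big)^{kd/8}.\tag{8}$$
Data processing applied to the success indicator then yields
$$\mathcal I\ge\frac{kd}{12}\log\frac r{400\varepsilon}-\log2.\tag{9}$$

We also need a counting bound. Write $x_t=\sqrt\Delta\,Y\xi_t+\xi'_t$ with standard Gaussian $\xi_t,\xi_t'$, and reveal these vectors. The observations become $nm$ adaptively chosen affine functionals of $\Theta$. The posterior is then isotropic Gaussian on an affine space of dimension at least $k(d-k)-nm$. By (8) with $r=1/25$, success requires
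$$nm\ge k(d-k)/2.\tag{10}$$

**STEP III: part (a).** Take $\alpha=1$ and $r=1200\varepsilon$. The matrix $I-\Gamma^{-1}$ has rank at most $\min\{m,k\}$ and norm at most $\Delta\|Y\|^2/(1+\Delta)$. By (6),
$$\mathbb E\|s\|_F^2\lesssim m\min\{m,k\}/\nu.$$
Now (7) and (9) give
$$n\gtrsim\frac{\nu kd^2}{\varepsilon\,m\min\{m,k\}}\asymp\frac{\rho\nu d}\varepsilon.$$
The term $\rho k$ follows from (10) when $m>k/4$, and from part (b) otherwise.

**STEP IV: part (b).** Take $\alpha=1$ and $r=1/25$. By (7) and (9), it suffices to prove
$$\mathbb E\Big[\log\frac{\det F_{t+1}}{\det F_t}\,\Big|\,\mathcal H_t\Big]\lesssim\frac{m^2}{k^2}.\tag{11}$$
Condition on $\mathcal H_t$ and drop the index $t$. Put $Q=B^\top F^{-1}B$ and $R=\Delta\Gamma^{-1}$.

*Suppose $m\le k/4$.* By concavity of $\log\det$ and (6), the left side of (11) is at most $2m\,\mathbb E\operatorname{tr}(QR)$.

Consider the vector field $\Xi(\Theta)=F^{-1}BRZ^\top$. Using $dZ=d\Theta^\top B$ and $dR=-R(dZ^\top Z+Z^\top dZ)R$, we find
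$$\operatorname{div}\Xi=\big(k-\operatorname{tr}ZRZ^\top\big)\operatorname{tr}(QR)-\operatorname{tr}(QRZ^\top ZR)\ge(k-m-1)\operatorname{tr}(QR).$$
The inequality uses $\operatorname{tr}ZRZ^\top\le m$ and $RZ^\top ZR\preceq R$.

Let $Q^{-1/2}$ denote the inverse square root on the range of $Q$, which equals the range of $B^\top$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E\operatorname{div}\Xi=-\mathbb E\big\langle Q^{-1/2}B^\top F^{-1}S,\ Q^{1/2}RZ^\top\big\rangle\le\sqrt{m\,\mathbb E\operatorname{tr}(QR)}.$$
Therefore
$$\mathbb E\operatorname{tr}(QR)\le\frac m{(k-m-1)^2}\le\frac{4m}{k^2},$$
which proves (11).

*The remaining case is $m=1$ and $k\le3$.* Here an absolute bound suffices, and we may assume that the scalar $Q$ is positive. Extend $u_1=F^{-1}B/\sqrt Q$ to a basis with $u_i^\top Fu_j=\delta_{ij}$. Hadamard's inequality gives
$$\frac{\det F_{t+1}}{\det F}\le\prod_iu_i^\top F_{t+1}u_i.$$
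For $i\ge2$ we have $u_i^\top s=0$. Those factors have mean one, so their expected logarithms are nonpositive.

For $i=1$ we have $\|u_1^\top s\|^2\le\Delta Q\,g^2(g^2-1)^2/y^2$. Hence
$$u_1^\top F_{t+1}u_1\le2\Big(1+\frac{\Delta Q}{y^2}\Big)\,\mathbb E\big[\|u_1^\top S\|^2+g^2(g^2-1)^2\,\big|\,y\big].$$
The last conditional expectation has mean $11$. Moreover $y^2\ge\Delta g^2Z_1^2$, where $Z_1$ is the first entry of $Z$.

Shifting the first column of $\Theta$ along $u_1$ shifts $Z_1/\sqrt Q$ at unit speed. So the density $\varphi$ of $Z_1/\sqrt Q$ satisfies
$$\sup\varphi\le\int|\varphi'|\le\mathbb E\|u_1^\top S\|\le1.$$
It follows that $\mathbb E\log(1+Q/(g^2Z_1^2))\lesssim1$. This proves (11).

**STEP V: part (c), growth of the column determinant.** Take $\alpha=((m+k)/d)^{2/3}$ and $\omega=3/(2d)$.

In each round, add to the history a noisy copy $\kappa Z+W$, where $W$ is standard Gaussian and $\kappa^2=\alpha d^2/(mn)$. The procedure ignores it. Using a weak side channel to control posterior variance is a known device (Montanari, 2008; El Alaoui and Montanari, 2022).

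Let $T_t$ be the score of the likelihood of the enlarged history, so that the posterior score is $T_t-\Theta/\omega$. Define
$$G_t=\mathbb E[T_t^\top T_t\mid\mathcal H_t],\qquad\Psi_t=\alpha I+\omega^2G_t.$$
The side channel has score $\kappa BW^\top$. With (6), this gives
$$\mathbb E[G_{t+1}\mid\mathcal H_t]\preceq G_t+2m\Delta^2\,\mathbb E[ZZ^\top\mid\mathcal H_t]+\kappa^2mI.\tag{12}$$

Let bars denote posterior means. The posterior score has mean zero, so $\bar\Theta=\omega\bar T_t$ and $\bar Y^\top\bar Y\preceq\Psi_t$. Splitting $Z$ into its mean and its fluctuation gives
$$\operatorname{tr}\big(\Psi_t^{-1}\mathbb E[ZZ^\top\mid\mathcal H_t]\big)\le\min\{m,k\}+\frac{mk\,w_t}\alpha,\tag{13}$$
where $w_t$ is the average posterior variance of the entries of $Z$.

If an entry has posterior variance $w$, then its next posterior mean has variance at least $\kappa^2w^2/(1+\kappa^2w)$. This is the variance of the best linear predictor from the side channel, and it is convex in $w$.

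The expected squared increments of the martingale $\bar\Theta$ sum to at most $\mathbb E\|\Theta\|_F^2\le2k$, and $\|B\|\le1$. By Jensen's inequality, $\hat w=\frac1n\sum_{t<n}\mathbb Ew_t$ satisfies
$$nmk\,\frac{\kappa^2\hat w^2}{1+\kappa^2\hat w}\le2k.$$
Using (10),
$$\hat w\le\frac{\sqrt2}{d\sqrt\alpha}+\frac2{nm}\lesssim\frac1{d\sqrt\alpha}.$$
Thus $mk\hat w/\alpha\lesssim mk/(m+k)\le\min\{m,k\}$. Combining (12), (13) and concavity of $\log\det$,
$$\mathbb E\log\det(\Psi_n/\alpha)\lesssim\frac{n\Delta^2m\min\{m,k\}}{d^2}+k.\tag{14}$$

**STEP VI: part (c), the determinant must be large.** Condition on $\mathcal H_n$. Let $\Pi$ project onto eigenvectors for the $\lceil k/2\rceil$ smallest eigenvalues of $G_n$. Let $\hat Q$ be the lower right $(d-k)\times(d-k)$ block of the output $\hat P$. Then $0\preceq\hat Q\preceq I$ and $\operatorname{tr}\hat Q\le k$.

Put $\chi=\mathbb E[\langle\Theta,\hat Q\Theta\Pi\rangle\mid\mathcal H_n]$. Integration by parts with the field $\hat Q\Theta\Pi$ gives
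$$\chi\le\omega k^2+\sqrt{\omega^2\operatorname{tr}(\Pi G_n)\,\chi},\qquad\text{so}\qquad\chi\le2\omega k^2+\omega^2\operatorname{tr}(\Pi G_n).$$

On success, $\|\hat PY\Pi\|_F^2\ge k/2-2k\varepsilon\ge k/4$. In all cases,
$$\|\hat PY\Pi\|_F^2\le2\alpha k+2\langle\Theta,\hat Q\Theta\Pi\rangle.$$
With probability at least $1/3$, the posterior probability of success is at least $1/2$. On that event $k/8\le2\alpha k+2\chi$, so for large $C_0$,
$$\omega^2\operatorname{tr}(\Pi G_n)\ge k/20.\tag{15}$$
At least $k/2$ eigenvalues of $\Psi_n$ are then at least $1/20$. Since $\Psi_n\succeq\alpha I$ always,
$$\mathbb E\log\det(\Psi_n/\alpha)\ge\frac k6\log\frac1{20\alpha}.$$
For large $C_0$ this absorbs the term $k$ in (14). We conclude that
$$n\gtrsim\frac{kd^2\log(1/\alpha)}{\Delta^2m\min\{m,k\}},$$
which is (c).

**STEP VII: part (d).** Take $\alpha=0$ and $\omega=3/(2d)$, with no side channel. The proof of (15) is unchanged, so $\omega^2\,\mathbb E\operatorname{tr}G_n\gtrsim k$.

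If the sensing matrices are independent of $\Theta$, then $\mathbb E\|Z\|_F^2\le\omega km$. By (6), $\mathbb E\operatorname{tr}G_n\le2n\omega km^2\Delta^2$. Hence $n\gtrsim d^3/(m^2\Delta^2)$. ∎
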